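# COUNTING ACTIVE INTERVALS IN CONSTRAINED NONLINEAR PARABOLIC BOUNDARY CONTROL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kelley and Sachs analyzed their multilevel projected Newton method under the hypothesis that the active set has finitely many components. We derive this finiteness from the data for their model problem: bound constrained control of the one-dimensional heat equation through a nonlinear boundary condition, with regularization parameter $\alpha>0$. We assume an analytic, globally Lipschitz nonlinearity, analytic bounds, an $H^2$ initial state, a $C^1$ target, and explicit nondegeneracy conditions on the data at the initial and final times. Every stationary control is then piecewise analytic and satisfies a Hölder form of strict complementarity. If the final time condition holds at $\alpha=0$, the number of active intervals is $O(\log^2(1/\alpha))$ as $\alpha\to0$, uniformly over a $C^1$ neighborhood of the target. As a uniform bound this order is sharp. The main tool is a Schwarz lemma for nonsmooth solutions of weakly singular integral equations.

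**Key words.** active set, constraint identification, parabolic boundary control, Blaschke product, projected Newton method

**AMS subject classifications.** 45G10, 49K20, 49M15, 49N60

## 1. Introduction.

We study the problem of minimizing

$$\frac12\int_0^1(y(T,x)-z(x))^2dx+\frac\alpha2\int_0^Tu(t)^2dt$$

subject to $u_{min}(t)\le u(t)\le u_{max}(t)$ and

$$y_t=y_{xx},\quad y(0,\cdot)=y_0,\quad y_x(t,0)=0,\quad y_x(t,1)=g(y(t,1))+u(t).$$

The adjoint state solves

$$-d_t=d_{xx},\quad d(T,\cdot)=y(T,\cdot)-z,\quad d_x(t,0)=0,\quad d_x(t,1)=g'(y(t,1))d(t,1).$$

Let $\mathcal K(u)=-d(\cdot,1)/\alpha$, and let $\mathcal P$ be the pointwise projection onto $[u_{min},u_{max}]$. A control is *stationary* if

$$u=\mathcal P(\mathcal K(u)).\tag{1.1}$$

Its *active set* is the set of times at which it equals a bound. We call the components of this set *active intervals*, allowing single points.

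The convergence theory of Kelley and Sachs [10] rests on their Assumption 2.4, which requires finitely many active intervals and transversal junctions. Later work on convergence rates and mesh independence of semismooth Newton methods [14], [9] assumes an estimate of the type

$$\mu\{t:\operatorname{dist}(\mathcal K(u)(t),\{u_{min}(t),u_{max}(t)\})\le\epsilon\}\le C\epsilon^\theta,\tag{1.2}$$

where $\mu$ is Lebesgue measure. Both are hypotheses on the unknown solution.

For affine $g$ the function $\mathcal K(u)$ is holomorphic in $\operatorname{Re}t<T$. This underlies the classical results that switching points can accumulate only at $T$; see [8], [7], [13]. Christof [6] showed that for $\alpha=0$ they can indeed be infinite in number. For nonlinear $g$ there are bang-bang principles [11], [12], and zero number theory [2], [5] applies to the zeros of $d(\cdot,1)$. For $\alpha>0$, however, junctions lie on nonzero levels of $d(\cdot,1)$ unless the bound vanishes. Moreover, the corners of $u$ enter the coefficient $g'(y(t,1))$, so $\mathcal K(u)$ loses analyticity at the very points one wants to count. Finiteness is known for linear-quadratic control of ordinary differential equations [4]. We know of no such result for (1.1) with nonlinear $g$, nor of a bound in terms of $\alpha$.

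For each bound $\bar u\in\{u_{min},u_{max}\}$ put $z_\alpha=z(1)-\alpha\bar u(T)$ and

$$\begin{aligned}\Theta_0&=\bar u(0)\,g''(y_0(1))\,[g(y_0(1))+\bar u(0)-y_0'(1)],\\ \Theta_T(\alpha)&=g(z_\alpha)+\bar u(T)+\alpha\bar u(T)g'(z_\alpha)-z'(1).\end{aligned}\tag{1.3}$$

These numbers depend only on the data. Let the data be as regular as stated in the abstract. Suppose, for both bounds, that $\Theta_T(\alpha)\ne0$, and that $\Theta_0\ne0$ unless $g$ is affine or $\bar u\equiv0$. We prove that every stationary control has finitely many active intervals and satisfies (1.2). If $\Theta_T(0)\ne0$, their number is $O(\log^2(1/\alpha))$. No second order condition is needed. We do not prove transversality, but (1.2) can replace it in the local convergence theory.

In § 2 we show that solutions of certain integral equations obey the Schwarz lemma up to a factor of two, although they need not be differentiable. The proof uses Hermite's contour formula for the interpolation error. The passage from zeros to small values adapts a standard interpolation argument for analytic functions; see, e.g., [3]. In § 3 we reduce (1.1) to such an equation, uniformly in $\alpha$, by Alekseev's nonlinear variation of constants [1], and then treat the two ends of $[0,T]$. In § 4 we return to the iteration of [10] and give two examples on sharpness.

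## 2. The Basic Estimate.

Let $D(a,b)\subset\mathbb C$ be the open disc with diameter $(a,b)$. Fix $\gamma\in(0,1)$.

**ASSUMPTION 2.1.** *The function $w$ is bounded on $J=(a,b)$ and satisfies there*

$$w=h+\mathcal Tw,\qquad(\mathcal Tf)(t)=\int_a^b\kappa(t,s)f(s)\,ds.\tag{2.1}$$

*The function $h$ is holomorphic in $D(a,b)$, with $|h|\le H$. The kernel is measurable. For each $s$, $\kappa(\cdot,s)$ is holomorphic in $D(a,s)\cup D(s,b)$, with $|\kappa(\zeta,s)|\le M|\zeta-s|^{-\gamma}$.*

No regularity in $s$ is required, and this lets the kernel absorb the projection $\mathcal P$.

An affine change of variable maps $J$ to $(-1,1)$ and replaces $M$ by $M(|J|/2)^{1-\gamma}$. We take $J=(-1,1)$ through Theorem 2.4. Splitting the integral at $|s-t|=2|t-t'|$ and using Cauchy's estimate gives, for $0<r<1$,

$$|\mathcal Tf(t)-\mathcal Tf(t')|\le C_rM\|f\|_\infty|t-t'|^{1-\gamma}\qquad(|t|\le r,\ t'\in J).\tag{2.2}$$

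In particular $w$ is locally Hölder continuous.

### 2.1. A Schwarz Lemma.

For distinct *nodes* $t_1,\dots,t_n\in J$ let

$$B(\zeta)=\prod_j\frac{\zeta-t_j}{1-t_j\zeta},\qquad Q(\zeta,t)=\frac{1-t^2}{(\zeta-t)(1-t\zeta)}.$$

For $t\in J$ not a node, define

$$(Rf)(t)=\frac{f(t)}{B(t)}+\sum_j\frac{f(t_j)Q(t_j,t)}{B'(t_j)}.$$

If $f$ vanishes at the nodes, then $Rf=f/B$. If $f$ is holomorphic near $t$ and the nodes, then $(Rf)(t)$ is the sum of the residues of $fQ(\cdot,t)/B$ at these points.

**LEMMA 2.1.** *We have $|Rh|\le H$. There is $C_0\ge1$, depending only on $\gamma$, such that for bounded $f$*

$$|R\mathcal Tf|\le\mathcal I(|f/B|),\qquad(\mathcal IW)(t)=C_0M\int_J|t-s|^{-\gamma}W(s)\,ds.$$

*Proof.* On the unit circle $|B|=1$ and $|Q(\cdot,t)|$ is the Poisson kernel. This gives the first assertion.

Next we claim that

$$|B(\zeta)|\ge|B(s)|\quad\text{on }\partial D(-1,s)\cup\partial D(s,1).\tag{2.3}$$

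The map $X=(1+\zeta)/(1-\zeta)$ takes $\partial D(s,1)$ to a vertical line in the right half plane. Each factor of $B$ becomes $(X-X_j)/(X+X_j)$ with $X_j>0$. Its modulus on that line is least at the real point. The other circle is symmetric.

Let $s$ differ from $t$ and the nodes. Apply the residue theorem to $\kappa(\cdot,s)$ on circles tending from inside to those in (2.3). By symmetry it then suffices to show

$$\int_{\partial D(s,1)}|\zeta-s|^{-\gamma}|Q(\zeta,t)|\,|d\zeta|\le C|t-s|^{-\gamma}.\tag{2.4}$$

In the closed unit disc, $|Q|\le2/|\zeta-t|$ and $|Q|\le2(1-t)/|\zeta-t|^2$. On the half of the circle adjacent to $x\in\{s,1\}$, the chord $\zeta-x$ makes an angle of at least $\pi/4$ with the real axis. Hence $|\zeta-t|\ge c(|\zeta-x|+|t-x|)$ there. The two halves contribute at most constant multiples of

$$\int_0^\infty\frac{y^{-\gamma}dy}{y+|t-s|}\quad\text{and}\quad(1-s)^{-\gamma}\int_0^{1-s}\frac{(1-t)\,dy}{(y+1-t)^2}=\frac{(1-s)^{1-\gamma}}{2-s-t}.$$

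Both are $O(|t-s|^{-\gamma})$. $\square$

We call an interval *short* if, after rescaling, $2C_0M/(1-\gamma)\le1/2$. Then $\mathcal I$ has norm at most $1/2$ on both $L^1$ and $L^\infty$.

**THEOREM 2.2.** *Let Assumption 2.1 hold on a short interval. If $w$ vanishes at the nodes, then $|w|\le2H|B|$ on $J$.*

*Proof.* By Hölder continuity $W=|w/B|$ is integrable. Applying $R$ to (2.1) gives $W\le H+\mathcal IW$. Iteration gives $W\le2H+\mathcal I^jW$, and $\mathcal I^jW\to0$ in $L^1$. $\square$

### 2.2. Zeros and Small Values.

The next lemma does not use the holomorphy of $h$.

**LEMMA 2.3.** *Let $J$ be short. Suppose the nodes lie in $[-r,r]$, have mutual distances at least $d\in(0,1]$, and satisfy $|w(t_j)|\le\epsilon$. Then there is a Lipschitz function $\phi$ with $|\phi|\le\epsilon$ such that $\tilde w=w-\phi$ vanishes at the nodes and*

$$\tilde w/B=Rh+R\mathcal T\tilde w+\psi,\qquad\|\psi\|_{L^1}\le C_r\epsilon\Big(1+\frac1d\sum_j\frac1{|B'(t_j)|}\Big).\tag{2.5}$$

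*Proof.* Let $\phi$ be the piecewise linear interpolant of $w$, constant beyond the extreme nodes. Then $\psi=Rf$ with $f=\mathcal T\phi-\phi$. We have $|f|\le2\epsilon$, and (2.2) gives $|f(t)-f(t_j)|\le C_r\epsilon d^{-1}|t-t_j|^{1-\gamma}$. Now use $|R1|\le1$ and

$$(Rf)(t)=f(t)(R1)(t)+\sum_j(f(t_j)-f(t))\frac{Q(t_j,t)}{B'(t_j)}.\qquad\square$$

If the ordered nodes satisfy $|t_i-t_j|\ge|i-j|\rho/n$, then

$$|B'(t_j)|\ge(\rho/2n)^{n-1}(j-1)!\,(n-j)!\ge(c\rho)^{n-1}.\tag{2.6}$$

**THEOREM 2.4.** *Let Assumption 2.1 hold on a short interval, with $w\not\equiv0$ on $[-r,r]$. Put*

$$\nu=1+\log\big(2H/\max_{[-r,r]}|w|\big).$$

*Then $w$ has at most $C_r\nu$ zeros in $[-r,r]$. For every $E\subset[-r,r]$ of positive measure,*

$$\sup_E|w|\ge H(\mu(E)/C_r)^{C_r\nu}.\tag{2.7}$$

*Proof.* For nodes in $[-r,r]$, each factor of $B$ has modulus at most $\varrho=2r/(1+r^2)<1$ on that interval. Theorem 2.2 gives the count.

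Let $\epsilon=\sup_E|w|$. For any $n$ we can choose $n$ nodes in $E$ with mutual distances at least $\mu(E)/2n$. Lemmas 2.1 and 2.3 give $\|\tilde w/B\|_{L^1}\le4H+2\|\psi\|_{L^1}$. With (2.6) this yields

$$\int_{-r}^r|w|\le4H\varrho^n+\epsilon(C/\mu(E))^n.$$

The Hölder norm of $w$ on $[-r,r]$ is at most $C_rH$, so the left side is at least $He^{-C\nu}$. Choose $n=\lceil C'\nu\rceil$ so that the first term on the right is at most half of this. Then (2.7) follows. $\square$

For the Urysohn equations considered in [10] there is a direct consequence.

**COROLLARY 2.5.** *Let $u$ solve (1.1) with $\mathcal K(u)(t)=\int_0^TF(t,s,u(s))ds$ and continuous bounds. Suppose $F$ is measurable, is holomorphic in its first argument on $D(0,s)\cup D(s,T)$, and satisfies*

$$|F(\zeta,s,x)-F(\zeta,s,x')|\le M|\zeta-s|^{-\gamma}|x-x'|.$$

*If a bound $\bar u$ and $\mathcal K(\bar u)$ are analytic on $(0,T)$, then $w=\mathcal K(u)-\bar u$ either vanishes identically or has only isolated zeros in $(0,T)$.*

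*Proof.* We have $|u-\bar u|\le|w|$. Take $\kappa(t,s)=[F(t,s,u(s))-F(t,s,\bar u(s))]/w(s)$, with $0/0=0$. Assumption 2.1 then holds on each small interior interval $J$, with the integral over $s\notin J$ included in $h$. If zeros accumulate in $J$, Theorem 2.2 gives $w=0$ on $J$, and this spreads through overlapping intervals. $\square$

## 3. The Control Problem.

### 3.1. Assumptions and Reduction.

**ASSUMPTION 3.1.** *The function $g$ is real analytic on $\mathbb R$ with bounded derivative. The bounds $u_{min}<u_{max}$ are real analytic on $[0,T]$. Moreover $y_0\in H^2(0,1)$ and $z\in C^1[0,1]$.*

**ASSUMPTION 3.2.** *For each bound $\bar u$, either $\Theta_0\ne0$, or $\bar u\equiv0$, or $g$ is affine.*

Assumption 3.1 holds throughout this section. Constants may depend on the data and on an upper bound for $\alpha$. Unless stated otherwise, they are independent of $\alpha$ itself and of the stationary control. Put $\Lambda=1+|\log\alpha|$.

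Let $E_\phi(t)$ be the value at $x=1$ of the Neumann heat flow of $\phi$. For $\phi\in H^1$, the cosine series shows that $E_\phi$ is holomorphic, bounded, and $1/4$-Hölder on $\operatorname{Re}\zeta>0$. For Lipschitz $\phi$, the Gaussian representation gives $|E_\phi'(\zeta)|\le C|\zeta|^{-1/2}$ in each sector $|\arg\zeta|\le\mathrm{const}<\pi/2$. The boundary kernel is

$$k(\zeta)=\sum_{n\in\mathbb Z}e^{-n^2\pi^2\zeta}=(\pi\zeta)^{-1/2}\sum_{n\in\mathbb Z}e^{-n^2/\zeta}.$$

On $D(0,2T)$ we have $\operatorname{Re}(1/\zeta)>1/(2T)$, and therefore

$$|k(\zeta)|\le C|\zeta|^{-1/2},\qquad|k'(\zeta)|\le C(\operatorname{Re}\zeta)^{-3/2}.\tag{3.1}$$

Fix a stationary control $u$ and a bound $\bar u$. Write

$$\eta=y(\cdot,1),\quad p=d(\cdot,1),\quad f=g(\eta)+u,\quad\lambda=g'(\eta),\quad r_T=y(T,\cdot)-z.$$

Then

$$\begin{aligned}\eta(t)&=E_{y_0}(t)+\int_0^tk(t-s)f(s)\,ds,\\ p(t)&=E_{r_T}(T-t)+\int_t^Tk(s-t)\lambda(s)p(s)\,ds.\end{aligned}\tag{3.2}$$

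Gronwall's inequality bounds $\eta$, and the maximum principle for $y_x$ bounds the Lipschitz norm of $r_T$. It follows that $\eta$ and $p$ are bounded in $C^{1/2}[0,T]$. Set

$$w=p+\alpha\bar u=\alpha(\bar u-\mathcal K(u)),\qquad v=u-\bar u.$$

Since $\mathcal P$ is pointwise nonexpansive,

$$|\alpha v|\le|w|.\tag{3.3}$$

**LEMMA 3.1.** *There are $\delta,M,H$ such that on every $(a,b)\subset(0,T)$ with $b-a\le\delta$, the function $w$ satisfies Assumption 2.1 with $\gamma=1/2$.*

*Proof.* For $s\in[a,b]$ let $\eta_s$ be the boundary temperature for the control that equals $u$ before time $s$ and $\bar u$ afterwards. After time $s$,

$$\eta_s(\zeta)=E_{y_0}(\zeta)+\int_0^sk(\zeta-\sigma)f(\sigma)d\sigma+\int_s^\zeta k(\zeta-\sigma)[g(\eta_s)+\bar u](\sigma)d\sigma.\tag{3.4}$$

Read this equation in $D(s,b)$, with the last integral taken along a segment. By (3.1), the first two terms sum to $\eta(a)+O(\delta^{1/4})$, and the last integral operator has norm $O(\delta^{1/2})$. For small $\delta$, the contraction principle extends $\eta_s$ holomorphically to $D(s,b)$. Its values lie in a fixed small disc about $\eta(a)$ on which $g$ is holomorphic. In the same way,

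$$\xi_s(\zeta)=k(\zeta-s)+\int_s^\zeta k(\zeta-\sigma)g'(\eta_s(\sigma))\xi_s(\sigma)d\sigma$$

has a holomorphic solution in $D(s,b)$ with $|\xi_s(\zeta)|\le C|\zeta-s|^{-1/2}$.

For real $s<s'\le t$, the difference $\eta_{s'}-\eta_s$ solves a linear Volterra equation with source $v\chi_{(s,s')}$. Its coefficient is a difference quotient of $g$. The resolvent kernel is $O((t-\sigma)^{-1/2})$, and for $\sigma\in(s,s')$ it tends to $\xi_s(t)$ as $s'\downarrow s$. Hence $s\mapsto\eta_s(t)$ is absolutely continuous on $[a,t]$, with derivative $\xi_s(t)v(s)$. Since $\eta_t(t)=\eta(t)$,

$$\lambda(t)=g'(\eta_a(t))+\int_a^tg''(\eta_s(t))\xi_s(t)v(s)\,ds.$$

In (3.2) write $\lambda p=\lambda w-\alpha\bar u\lambda$ on $(a,b)$, and insert this formula in the second term. We obtain (2.1) with

$$h(\zeta)=\alpha\bar u(\zeta)+E_{r_T}(T-\zeta)+\int_b^Tk(s-\zeta)\lambda p\,ds-\alpha\int_\zeta^bk(\sigma-\zeta)\bar u\,g'(\eta_a)\,d\sigma,\tag{3.5}$$

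$$\kappa(t,s)=k(s-t)\lambda(s)\chi_{\{t<s\}}-\frac{\alpha v(s)}{w(s)}\int_{\max(s,t)}^bk(\sigma-t)\,\bar u\,g''(\eta_s)\,\xi_s\,d\sigma.\tag{3.6}$$

The function $h$ is holomorphic and bounded in $D(a,b)$. The quotient in (3.6), with $0/0=0$, has modulus at most one by (3.3).

For $t=\zeta\in D(a,s)$, take the integral in (3.6) over the real interval $(s,b)$, where $|\sigma-\zeta|\ge|s-\zeta|$. For $\zeta\in D(s,b)$, take it along the segment from $\zeta$ to $b$. There $|\sigma-s|\ge|\zeta-s|$, because the triangle $s,\zeta,b$ is obtuse at $\zeta$. In both cases (3.1) applies, and the integral is holomorphic and $O(|\zeta-s|^{-1/2})$. $\square$

Reduce $\delta$ so that intervals of length $2\delta$ are short. Theorem 2.2, used as in Corollary 2.5 and on the two end intervals, already gives a result that needs no condition on (1.3).

**COROLLARY 3.2.** *Either $w\equiv0$, or its zeros $t_j\in(0,T)$ are isolated and $\sum_jt_j(T-t_j)<\infty$.*

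### 3.2. The Final Time.

In the rest of this section assume $|\Theta_T(\alpha)|\ge\theta_0>0$, and let constants depend on $\theta_0$.

**LEMMA 3.3.** *There are $L\ge2$ and $\epsilon,\tau_0>0$ with the following property. If $\tau\le\tau_0$ and $|w(T-s)|\le\epsilon\alpha$ for $s\in[\tau/L,L\tau]$, then*

$$\Big|w(T-\sigma)-w(T)+2\Theta_T(\alpha)\sqrt{\sigma/\pi}\Big|\le\frac{\theta_0\sqrt\tau}{10}\qquad(\sigma=\tau,\,2\tau).\tag{3.7}$$

*Proof.* We have

$$E_{r_T}(\sigma)=E_{y_0}(T+\sigma)+\int_0^Tk(\sigma+s)f(T-s)ds-E_z(\sigma),$$

$$E_z(\sigma)=z(1)-2z'(1)\sqrt{\sigma/\pi}+o(\sqrt\sigma).$$

Also $k(s)-(\pi s)^{-1/2}$ is smooth on $[0,2T]$. The positive function $s^{-1/2}-(\sigma+s)^{-1/2}$ has integral $2\sqrt\sigma$ over $(0,\infty)$. The part of this integral outside $[\tau/L,L\tau]$ is $O(L^{-1/2}\sqrt\tau)$. On that interval $|v(T-s)|\le\epsilon$ by (3.3). Thus (3.2) gives

$$w(T-\sigma)-w(T)=-2\Theta\sqrt{\sigma/\pi}+O\big((\epsilon+L^{-1/2})\sqrt\tau\big)+o(\sqrt\tau),$$

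where $\Theta=g(\eta(T))+\bar u(T)-z'(1)-\lambda(T)p(T)$.

Now $p(T)=w(T)-\alpha\bar u(T)$ and $\eta(T)=z_\alpha+w(T)$, while $|w(T)|\le\epsilon\alpha+C\sqrt\tau$. Hence $\Theta=\Theta_T(\alpha)+O(\epsilon+\sqrt\tau)$. Choose $L$ large, and then $\epsilon$ and $\tau_0$ small. $\square$

A small $C^1$ perturbation of $z$ changes the remainder by a small multiple of $\sqrt\tau$. Elsewhere the constants depend on $z$ only through $\|z\|_{C^1}$ and $\theta_0$. They are therefore uniform in a $C^1$ neighborhood of $z$.

**LEMMA 3.4.** *For each nondegenerate compact interval $I\subset(0,T)$ we have $\max_I|w|\ge e^{-C_I\Lambda}$. The number of zeros of $w$ in $[\delta/2,T]$ is at most $C\Lambda^2$.*

*Proof.* Reduce $\tau_0$ so that $2L\tau_0\le\delta$. Either the hypothesis of Lemma 3.3 fails, or we may subtract the two cases of (3.7). In either event

$$\max_{s\in[\tau/L,L\tau]}|w(T-s)|\ge c\min(\alpha,\sqrt\tau)\qquad(\tau\le\tau_0).\tag{3.8}$$

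Take $\tau=\tau_0$ and apply (2.7) along a finite chain of overlapping short intervals. This proves the first assertion. Theorem 2.4 then allows at most $C\Lambda$ zeros in $[\delta/2,T-\tau_0]$.

Suppose the block $[T-2\tau,T-\tau]$ contains a zero, and let $J=(T-2L\tau,T-\tau/2L)$. By (3.5), $h$ has oscillation $O(\sqrt\tau)$ in the disc over $J$. At the zero, $h=-\mathcal Tw=O(\sqrt\tau)$. So we may take $H=C\sqrt\tau$. By (3.8) and Theorem 2.4, the block contains at most

$$C\big(1+\log^+(\sqrt\tau/\alpha)\big)$$

zeros. For a small fixed $c$, the dyadic blocks with $\tau\ge c\alpha^2/2$ therefore contribute at most $C\Lambda^2$.

If $w(T-\tau)=0$ with $0<\tau\le c\alpha^2$, Hölder continuity verifies the hypothesis of Lemma 3.3. Then (3.7) shows that $\sqrt\tau$ is comparable to $|w(T)|$. Such zeros occupy a bounded number of blocks, each containing a bounded number of zeros. $\square$

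### 3.3. The Initial Time.

Take $(a,b)=(0,\delta)$ in Lemma 3.1. Formula (3.6) extends $\kappa(\cdot,s)$ to $D(-\delta,s)$ with a bound of the same form. Put $\kappa=0$ for $s<0$. By (3.5), $h=h_0+\alpha S$, where $h_0$ is holomorphic and bounded in $D(-\delta,\delta)$ and

$$S(\zeta)=-\int_\zeta^\delta k(\sigma-\zeta)\,\bar u(\sigma)\,[g'(\eta_0(\sigma))-\lambda(0)]\,d\sigma.$$

**LEMMA 3.5.** *In $D(0,\delta)$, the function $S$ equals an affine function plus $\pi^{-1}\Theta_0\,\zeta\log\zeta+O(|\zeta|^{5/4})$.*

*Proof.* Let $k_*(\zeta)=(\pi\zeta)^{-1/2}\sum_{n\in\mathbb Z}e^{-(n+1/2)^2/\zeta}$. Integration by parts in $x$ gives

$$E_{y_0}(\zeta)=y_0(1)+\int_0^\zeta\big[-y_0'(1)k+y_0'(0)k_*+E_{y_0''}\big]d\sigma.$$

The last term of the integrand contributes $O(|\zeta|^{3/4})$, by the Cauchy–Schwarz inequality for its cosine series. Integrating each exponential by parts shows that, in $D(0,\delta)$,

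$$\int_0^\zeta k=2\sqrt{\zeta/\pi}+O(|\zeta|^{3/2}),\qquad\int_0^\zeta k_*=O(|\zeta|^{3/2}).$$

It follows from (3.4) that

$$\bar u(\sigma)[g'(\eta_0(\sigma))-\lambda(0)]=2\Theta_0\sqrt{\sigma/\pi}+O(|\sigma|^{3/4}).$$

Since $S$ is bounded, only small $\zeta$ matter. The logarithmic term comes from

$$\int_\zeta^\delta\sqrt{\frac\sigma{\sigma-\zeta}}\,d\sigma=\sqrt{\delta(\delta-\zeta)}+\zeta\log(\sqrt\delta+\sqrt{\delta-\zeta})-\tfrac12\zeta\log\zeta.$$

For the remaining terms, integrate from $\zeta$ to $2|\zeta|$ and then along the real axis. The first part is $O(|\zeta|^{5/4})$. On the second part, expand the kernel to first order in $\zeta$ and extend the two resulting integrals down to $0$. Each of these steps makes an error $O(|\zeta|^{5/4})$. $\square$

Now rescale $(-\delta,\delta)$ to $(-1,1)$ and let $\beta=\delta\Theta_0/\pi$. By the choice of $\delta$, we may assume that the norm $\iota$ of $\mathcal I$ on $L^1$ and $L^\infty$ is below any prescribed absolute constant.

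**LEMMA 3.6.** *Let $\Theta_0\ne0$. There is $c>0$ with the following property. Let $B=B_0B_1$, where $B_0$ has nodes $0<t_1<t_2$ and $B_1$ has $m\ge0$ nodes $s_j\in(t_2,1/2]$. Assume*

$$t_2\le c,\qquad t_2\sum_j1/s_j\le2,\qquad t_2|B_1(0)|\le c\alpha.$$

*If $\tilde w$ and $\psi$ are as in Lemma 2.3, then*

$$|\tilde w/B|\ge\frac{c\alpha}{t_2|B_1(0)|}-\psi^*\quad\text{a.e. on }(0,t_1),\qquad\|\psi^*\|_{L^1}\le2\|\psi\|_{L^1}.\tag{3.9}$$

*In particular, if $w$ vanishes at the nodes, it has no zero in $(0,t_1)$.*

*Proof.* Only values on $(0,1)$ are needed, since $\kappa=0$ for $s<0$. We first evaluate $Rh$. The function $h_0$ and the affine part of $\alpha S$ contribute $O(1)$. The residue theorem in the unit disc slit along $(-1,0]$ gives

$$R(\zeta\log\zeta)(t)=O(1)\pm\Sigma(t),\qquad\Sigma(t)=\int_0^1\frac{\sigma\,|Q(-\sigma,t)|}{|B(-\sigma)|}d\sigma\le\Sigma(0).$$

We have $|B_1(-\sigma)|\ge|B_1(0)|$, and $|B_1(-\sigma)|\le e^2|B_1(0)|$ for $\sigma\le t_2$. Hence, for $0\le t\le t_1$,

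$$\frac{c'}{t_2}\int_0^{t_2}\frac{\sigma\,d\sigma}{(\sigma+t_1)^2}\le|B_1(0)|\,\Sigma(t)\le C\int_0^1\frac{d\sigma}{(\sigma+t_1)(\sigma+t_2)}.$$

Both bounds are comparable to $t_2^{-1}\log(et_2/t_1)$. Thus $\Sigma(t)\ge c_1\Sigma(0)$ on $(0,t_1)$ and $\Sigma(0)\ge c_1/(t_2|B_1(0)|)$, with $c_1$ absolute.

For the remainder in Lemma 3.5, integrate over $\partial D(0,1)$. There $|B_1(\zeta)|\ge|B_1(0)|$ by (2.3), and $|B_0(\zeta)|\ge c'|\zeta|(|\zeta|+t_2)$. The estimates used for (2.4) bound this contribution by

$$Ct_2^{-3/4}/|B_1(0)|\le Ct_2^{1/4}\Sigma(0).$$

Put $Y=\alpha|\beta|\Sigma(0)$. If $c$ is small, we conclude that $|Rh|\le2Y$ on $(0,1)$ and $|Rh|\ge c_1Y/2$ on $(0,t_1)$.

Let $W=|\tilde w/B|$ and $\psi^*=\sum_{j\ge0}\mathcal I^j|\psi|$. Iteration of (2.5) gives $W\le4Y+\psi^*$. On $(0,t_1)$ we then have

$$W\ge|Rh|-|\psi|-\mathcal IW\ge(c_1/2-4\iota)Y-\psi^*.$$

Taking $\iota\le c_1/16$ proves (3.9). If $w$ vanishes at the nodes, then $\tilde w=w$ and $\psi=0$. $\square$

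**LEMMA 3.7.** *Under Assumption 3.2, $w$ has at most $C\Lambda^2$ zeros in the rescaled interval $[0,1/2]$.*

*Proof.* If $g$ is affine or $\bar u\equiv0$, then $S=0$. The formula $w=h_0+\mathcal Tw$ extends $w$ to $(-1,1)$, where Assumption 2.1 holds. Lemma 3.4 and Theorem 2.4 give at most $C\Lambda$ zeros.

Let $\Theta_0\ne0$. Lemma 3.6 with $m=0$ shows that there are at most two zeros in $(0,c'\alpha]$. Now put $m=\lceil C\Lambda\rceil$, with $C$ so large that $2^{-m}\le\alpha$ and $1/m\le\min(c,1/4)$. We may assume that $(0,1/2]$ contains at least $m+3$ zeros.

Let $s_*$ be the $m$th largest zero and put $\ell=s_*/m$. Then $s_*\ge c'\alpha$. Lemma 3.6, with the $m$ largest zeros as the $s_j$, shows that $(0,\ell]$ contains at most two zeros.

It remains to bound the number $n$ of zeros in $(\ell,s_*]$. Apply Theorem 2.2 on $(0,2s_*)$. On $[\ell/4,s_*]$, the Blaschke factor of each of these zeros has modulus at most $e^{-1/(4m)}$. Therefore

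$$|w|\le\epsilon:=Ce^{-n/(4m)}\quad\text{on }[\ell/4,s_*].$$

Apply Lemmas 2.3 and 3.6 with the new nodes

$$t_1=\ell/2,\qquad t_2=\ell,\qquad s_j=(s_*+j\ell)/2\quad(1\le j\le m).$$

They are $\ell/2$ separated, and $|B_1(0)|\le s_*^m$. As in (2.6), $|B'|\ge C^{-m}\ell|B_1(0)|$ at each node. Also $|B|\ge C^{-m}\ell^2|B_1(0)|$ on $(\ell/4,\ell/3)$, where $|\tilde w|\le2\epsilon$. Integrating (3.9) over that interval gives

$$\alpha\le C^m\ell^{-2}\epsilon.$$

Since $\ell\ge c'\alpha/m$, we obtain $\epsilon\ge e^{-Cm}$, and so $n\le Cm^2$. $\square$

### 3.4. The Main Theorem.

**THEOREM 3.8.** *Let Assumptions 3.1 and 3.2 hold.*

*(a) Let $\alpha>0$ and $\Theta_T(\alpha)\ne0$ for both bounds. There is $N<\infty$ such that, for every stationary control $u$, the set*

$$Z=\{t\in[0,T]:\mathcal K(u)(t)\in\{u_{min}(t),u_{max}(t)\}\}$$

*has at most $N$ points. The control has at most $N+1$ active intervals and is analytic on $(0,T)\setminus Z$. It satisfies (1.2) with constants $C$ and $\theta\in(0,1]$ that may depend on $u$ and $\alpha$.*

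*(b) Let $\Theta_T(0)\ne0$ for both bounds. There are $C,\alpha_0>0$ and a $C^1$ neighborhood of $z$ such that, for all targets in that neighborhood and all $0<\alpha\le\alpha_0$, one may take*

$$N\le C\log^2(1/\alpha).$$

*Proof.* Lemmas 3.4 and 3.7, applied to each bound, give both counts. In case (b), $|\Theta_T(\alpha)|$ is bounded below uniformly for small $\alpha$ and nearby targets. Every active interval other than $[0,T]$ contains a point of $Z$.

On a component of $(0,T)\setminus Z$, either $u$ is a bound or $u=-p/\alpha$. In the latter case restrict (3.2) to an interval $(a,b)$ that is small in terms of $\alpha$. The resulting system for $(\eta,p)$ is a contraction near $(\eta(a),p(a))$, both on continuous functions and on bounded holomorphic functions in $D(a,b)$. The two fixed points agree, so $u$ is analytic.

On compact subintervals of $(0,T)$, (1.2) follows from (2.7). The same is true up to $t=0$ when $S=0$. An endpoint at which $w\ne0$ needs no attention. If $w(T)=0$, then (3.7) gives $|w(T-\tau)|\ge\theta_0\sqrt\tau$ for small $\tau$.

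Finally let $w(0)=0$ and $\Theta_0\ne0$, and use $w=h_0+\alpha S+\mathcal Tw$. Split the integral at $s=2t$ and apply Cauchy's estimates for $s>2t$. From $w=O(t^{1/2})$ we get $\mathcal Tw=\mathrm{const}+O(t|\log t|)$, and hence $w=O(t^{3/4})$. The same splitting now shows that $\mathcal Tw$ is affine up to $O(t^{5/4})$. Thus $w=\alpha\beta\,t\log t+O(t)$, which gives (1.2) near $0$. $\square$

## 4. The Algorithm and Two Examples.

We recall the iteration of [10]. Let $\mathcal F(u)=u-\mathcal P(\mathcal K(u))$ and fix $\bar q\in(0,1)$. Given $u_c$, let $I_c$ be the set where $\mathcal K(u_c)$ lies between the bounds. Let $A_c$ be the part of its complement where $|u_c-\mathcal K(u_c)|\ge\|\mathcal F(u_c)\|_\infty^{\bar q}$. With $G_S(u)=I-\chi_S\mathcal K'(u)\chi_S$, set

$$\begin{aligned}u^{1/3}&=\chi_{A_c}\mathcal P(\mathcal K(u_c))+(1-\chi_{A_c})u_c,\\ u^{2/3}&=u^{1/3}-G_{I_c}(u^{1/3})^{-1}\mathcal F(u^{1/3}),\\ u_+&=\mathcal P(\mathcal K(u^{2/3})).\end{aligned}$$

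The next result retains smoothness and nonsingularity hypotheses like those of [10], but assumes nothing about the shape of the active set.

**COROLLARY 4.1.** *In the setting of Theorem 3.8(a), let $u^*$ be stationary, with active set $A^*$ and inactive set $I^*$. For $u$ near $u^*$ in $L^\infty$, assume that $\mathcal K$ is Lipschitz continuously differentiable and that $\mathcal K'(u):L^q\to C[0,T]$ is uniformly bounded for some $q\in[1,\infty)$. Assume also that $G_S(u)^{-1}$ is uniformly bounded on $L^q$ and $L^\infty$ when $\mu(S\triangle I^*)$ is small. Then, for small $\epsilon=\|u_c-u^*\|_\infty$,*

$$\mu(A_c\triangle A^*)\le C\epsilon^{\theta\bar q},\qquad\|u_+-u^*\|_\infty\le C\epsilon^{1+\theta\bar q/q}.$$

*Proof.* Let $E$ be the set where $\mathcal K(u^*)$ is within $C_1\epsilon^{\bar q}$ of a bound, with $C_1$ large. By (1.2), $\mu(E)\le C\epsilon^{\theta\bar q}$. Outside $E$, the sets $A_c$ and $I_c$ agree with $A^*$ and $I^*$. This gives the first estimate.

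The error $e_1=u^{1/3}-u^*$ is $O(\epsilon)$ in $L^\infty$ and vanishes on $A^*\setminus E$. Consider $\mathcal F(u^{1/3})-G_{I_c}(u^{1/3})e_1$. It is zero on $A^*\setminus E$ and $O(\epsilon)$ on $E$. On $I^*\setminus E$ it is $O(\epsilon^2+\epsilon\mu(E)^{1/q})$. Hence $\|u^{2/3}-u^*\|_{L^q}\le C\epsilon^{1+\theta\bar q/q}$, while $\|u^{2/3}-u^*\|_\infty\le C\epsilon$. The last step of the iteration converts the $L^q$ estimate into a uniform one. $\square$

In both examples below, $g=0$, $y_0=0$, and the bounds are $\pm1$. The problem is then strictly convex. We prescribe $r_T$, put $p(t)=E_{r_T}(T-t)$ and $u=\mathcal P(-p/\alpha)$, and define $z=y(T,\cdot)-r_T$. Then $u$ is the optimal control for $z$.

The target $z=0$ satisfies the hypotheses of Theorem 3.8(b), so the first example shows that the order in that theorem is sharp.

**PROPOSITION 4.2.** *There are targets tending to $0$ in $C^1$ as $\alpha\to0$ whose optimal controls have at least $\log^2(1/\alpha)/(80\pi)-1$ active intervals.*

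*Proof.* Let $\omega=\frac1{16}\log(1/\alpha)$ and $\phi(X)=\cosh^{-4}(X/2)$. The transform $\hat\phi(m)=\frac1{2\pi}\int\phi(X)e^{-mX}dX$ is holomorphic for $|\operatorname{Re}m|<2$. It is $O((1+|m|)^3e^{-\pi|\operatorname{Im}m|})$ for $|\operatorname{Re}m|\le1$. For $\xi>0$ define

$$\rho(\xi)=\alpha^{3/4}\sqrt\pi\,\operatorname{Re}\int_{\mathbb R}\frac{\hat\phi(i(s-\omega))}{\Gamma(\frac12+is)}\Big(\frac{\xi^2}{4\alpha}\Big)^{is}ds,$$

and let $r_T(x)=\rho(1-x)$. Move the contour to $\operatorname{Re}(is)=\pm1$ and use Stirling's formula. This gives

$$|\rho|+|\xi\rho'|\le C\alpha^{3/4}e^{2\omega}\min(\xi^2/\alpha,\ \alpha/\xi^2).$$

Hence $\|r_T\|_{C^1}=O(\alpha^{1/8})$ and $\|\rho\|_{L^1(0,\infty)}=O(\alpha^{9/8})$.

The half line kernel $(\pi\tau)^{-1/2}e^{-\xi^2/4\tau}$ maps $(\xi^2/4\alpha)^{is}$ to $\pi^{-1/2}\Gamma(\frac12+is)(\tau/\alpha)^{is}$. It differs from the interval kernel, extended by zero, by a bounded function. With $X=\log(\tau/\alpha)$, therefore,

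$$p(T-\tau)/\alpha=\alpha^{-1/4}\phi(X)\cos\omega X+O(\alpha^{1/8}).$$

For $|X|\le\frac1{10}\log(1/\alpha)$ the amplitude is at least $\alpha^{-1/20}$. So $u$ takes opposite bounds at successive extrema of the cosine, which gives the count.

It remains to show that $y(T,\cdot)\to0$ in $C^1$. Let $U(X)=\mathcal P(-\alpha^{-1/4}\phi(X)\cos\omega X)$, so that $u(T-\tau)=U(X)+O(\alpha^{1/8})$. We have $U=o(1)$ for $\tau\ge\alpha^{1/2}$, and hence $\|u\|_{L^1}\to0$. The Dirichlet problem for $y_x$ gives, uniformly in $\xi\in(0,1]$,

$$y_x(T,1-\xi)=\int_{\mathbb R}\Phi\big(X-\log(\xi^2/\alpha)\big)U(X)\,dX+o(1),\qquad\Phi(X)=\frac{e^{-X/2}\exp(-e^{-X}/4)}{2\sqrt\pi}.$$

Since $\phi'/\phi$ is bounded, $U(X+\pi/\omega)=-U(X)+O(1/\omega)$. Since $\Phi,\Phi'\in L^1$, the integral is $O(1/\omega)$. Finally, the mean of $y(T,\cdot)$ equals $\int u\,dt$, which tends to zero. $\square$

The second example shows that the condition on $\Theta_T$ cannot be omitted.

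**PROPOSITION 4.3.** *For each $\alpha>0$ there is $z\in C^\infty[0,1]$ whose optimal control has infinitely many active intervals.*

*Proof.* Take nonzero smooth bumps $\phi_j\ge0$ with disjoint supports in $(0,1)$ that move monotonically to $1$. Let $\rho=\sum_j(-1)^jc_j\phi_j$ with $c_j>0$. In any partial sum, the last bump determines the sign of the heat trace as $\tau\to0$. We can therefore choose $c_j$ and $\tau_j\downarrow0$ inductively so that $(-1)^jE_\rho(\tau_j)>0$, and so that $\rho$ is smooth and vanishes to infinite order at $1$.

Put $r_T=\rho-\alpha$. Then $u(T-\tau)=\mathcal P(1-E_\rho(\tau)/\alpha)$ reaches and leaves the upper bound infinitely often. Since $u-1$ vanishes to infinite order at $T$, both $y(T,\cdot)$ and $z$ are smooth. $\square$

We do not know whether Assumption 3.2 can be omitted, or how far the analyticity of $g$ can be weakened.
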